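# Quantifying the stability of maximal synergy in binary systems via Gaussian isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosas, Mediano, Gastpar and Jensen proved that the O-information of $n\ge3$ bits is at least $-(n-2)\ln 2$, with equality only for the xor. We determine how far above this minimum a binary system must lie if it violates the parity rule of the xor with probability $\eta\in(0,1/2]$. As $n\to\infty$ with $\ln(1/\eta)=o(n)$, the least possible excess is $(4+o(1))\,U(\eta)/\sqrt n$ nats, where $U$ is the Gaussian isoperimetric profile. For fixed $\eta$, all asymptotically optimal systems approach an xor whose parity is reversed on a Hamming ball. In particular, an excess of $o(n^{-1/2})$ forces a system to approach an xor, while an excess of $(1+o(1))\sqrt{8/(\pi n)}$ already allows its parity to be a fair coin. For arbitrary finite alphabets, we show that near-minimisers are close to uniform distributions on large error-detecting codes. For each fixed alphabet, we also find the sharp order of stability of the maximisers, which does not deteriorate with $n$.

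## I. Introduction

The O-information $\Omega$ [1] is the difference between the total correlation [2] and the dual total correlation [3]. It first appeared, under another name, in Ref. [4]. It is now used to search for synergistic subsystems in data, for instance in recordings of the human cortex [5].

Its interpretation rests on an extremal theorem of Rosas et al. [1, Lemma 3 and Proposition 2]. For $n\ge3$ binary variables, $|\Omega|$ is at most $n-2$ bits. Up to relabelling of symbols, the maximum is attained only by the $n$-bit copy and the minimum only by the $n$-bit xor. Measured systems are never exactly extremal, so one would like to know whether a nearly extreme value forces a nearly extreme structure, and how the answer depends on $n$.

The related results known to us concern exact extremes or other regimes. Abdallah and Plumbley [6] showed that parity distributions maximise the dual total correlation. Later work gave tight bounds for the gradients of $\Omega$ [7] and for a directed counterpart [8], and showed that $\Omega$ changes sign under a conjugation that exchanges redundancy and synergy [9]. Austin [10] described the systems whose dual total correlation is small. None of these results quantifies how close to an xor a near-minimiser of $\Omega$ must be.

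This paper answers that question for binary systems, with the exact asymptotic constant. Suppose that the less likely parity has probability $\eta$, and that $n\to\infty$ with $\ln(1/\eta)=o(n)$. Then the lower bound of Ref. [1] improves to

$$\Omega\ \ge\ -(n-2)\ln2+(4-o(1))\,\frac{U(\eta)}{\sqrt n},$$

and the constant $4$ is optimal. For fixed $\eta>0$ we identify the systems that attain it. The same method gives the sharp bound for the dual total correlation. It follows that the xor is stable only within a window of width of order $n^{-1/2}$. The copy, in contrast, is stable uniformly in $n$.

Section II sets up the notation, and Section III states the main theorem and the two lemmas behind it. Section IV derives the stability threshold and treats larger alphabets and the copy. Section V compares the results with earlier work, and Section VI concludes. The longer proofs are in the appendices.

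## II. Fundamentals

Logarithms are natural, $h$ is the binary entropy function, and distances between distributions are total variation distances. The letter $K$ denotes a positive absolute constant that may change from line to line.

### A. Two deficits

Let $\boldsymbol X^n=(X_1,\dots,X_n)$ be a system of $n\ge3$ variables over an alphabet of size $q\ge2$, and put $m=n-1$. Write $\boldsymbol X_{-j}$ for the system without $X_j$, and $R_j=H(X_j|\boldsymbol X_{-j})$. The total correlation, the dual total correlation (or binding entropy) and the O-information are

$$C=\sum_jH(X_j)-H(\boldsymbol X^n),\qquad B=H(\boldsymbol X^n)-\sum_jR_j,\qquad \Omega=C-B .$$

**Definition 1.** The *synergy deficit* and the *binding deficit* of the system are

$$\delta=\Omega+(n-2)\ln q,\qquad \beta=m\ln q-B .$$

Let $D_j=m\ln q-H(\boldsymbol X_{-j})\ge0$. Both deficits are sums of non-negative terms. Part (B) below rearranges a known formula for $\Omega$ [5].

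**Lemma 1.** *The following relations hold:*

(A) $\beta=D_i+\sum_{j\ne i}R_j$ *for every $i$. In particular, $D_j\le\beta$ and $R_j\le\beta$ for every $j$.*

(B) $\delta=\left(1-\frac1m\right)\beta+\frac1m\sum_jC(\boldsymbol X_{-j})$.

(C) $\beta/2\le\delta\le2\beta$.

*Proof.* Part (A) follows from $H(\boldsymbol X^n)-R_i=H(\boldsymbol X_{-i})$. The same identity gives $\sum_jC(\boldsymbol X_{-j})=mC-B$. Hence $m\Omega=\sum_jC(\boldsymbol X_{-j})-(m-1)B$, which is (B). Since $m\ge2$, this gives $\delta\ge\beta/2$. Finally, $\delta=C+\beta-\ln q$ and $C\le n\ln q-B=\beta+\ln q$. ∎

Let $\mu$ be the uniform distribution on strings of $m$ symbols, and let $\mathbb E$ denote the average under $\mu$. If $s_j$ is the density of $\boldsymbol X_{-j}$ with respect to $\mu$, then

$$D_j=\mathbb E\,\ell(s_j),\qquad\text{where }\ \ell(s)=s\ln s-s+1\ge0 .$$

For every set $N$ of strings,

$$\tfrac12\mathbb E|s_j-1|\le\sqrt{\beta/2},\qquad \Big|\sqrt{\mathbb P(\boldsymbol X_{-j}\in N)}-\sqrt{\mu(N)}\Big|\le\sqrt\beta . \tag{1}$$

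The first bound is Pinsker's inequality. The second follows from the triangle inequality in $L^2(\mu)$, because $\ell(s)-(\sqrt s-1)^2=2\sqrt s\,\ell(\sqrt s)\ge0$.

### B. The Gaussian isoperimetric profile

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $U=\varphi\circ\Phi^{-1}$, with $U(0)=U(1)=0$. This function is concave and symmetric about $1/2$, and satisfies $U'=-\Phi^{-1}$ and $U''=-1/U$. For $0<\eta\le1/2$ one has the standard bounds

$$2\varphi(0)\,\eta\le U(\eta)\le\eta\sqrt{2\ln(1/\eta)}, \tag{2}$$

and the ratio of the last two expressions tends to $1$ as $\eta\to0$. For such $\eta$ and all $a\in[0,1]$, concavity gives

$$U(a)\ge\Big(1-\frac{|a-\eta|}{\eta}\Big)U(\eta). \tag{3}$$

We also use Bobkov's two-point inequality [11]: for all $a_0,a_1\in[0,1]$,

$$U\Big(\frac{a_0+a_1}2\Big)\le\frac12\sum_{j=0}^1\sqrt{U(a_j)^2+\frac{(a_1-a_0)^2}4}. \tag{4}$$

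## III. The cost of violating parity

Throughout this section $q=2$, and $|y|$ is the number of ones in the string $y$.

### A. Definitions and main result

By an *xor* we mean the uniform distribution on the even strings or on the odd strings of $\{0,1\}^n$. The *parity error* $\eta\in[0,1/2]$ of a system is the probability of the less likely value of $X_1\oplus\dots\oplus X_n$. In the language of spins, $1-2\eta$ is the absolute value of the $n$-spin correlation.

A small deficit does not by itself force a small parity error.

**Example 1.** Let $n$ be odd. Complete each $y\in\{0,1\}^m$ with $|y|<m/2$ to an odd string of length $n$, and each $y$ with $|y|>m/2$ to an even string. Let $\boldsymbol X^n$ be uniform on the resulting set, so that $\eta=1/2$.

No two of these strings differ in exactly one position, so every $R_j$ vanishes. The set is closed under flipping all bits, so every $X_j$ is a fair coin. Therefore

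$$\delta=-2\ln\Big(1-2^{-m}\binom m{m/2}\Big)\sim\sqrt{\frac8{\pi n}} .$$

For $n=101$ the O-information is about $-98.76$ bits, against a minimum of $-99$ bits, although the parity is a fair coin.

This construction extends to every parity error.

**Definition 2.** Let $n\ge4$ and $0<\eta\le1/2$. Let $k\le m/2$ be the least integer with $\mu\{|y|\le k\}\ge\eta$. Generate $\boldsymbol X^n$ as follows.

- With probability $\eta$, draw $(X_1,\dots,X_m)$ uniformly from $\{|y|\le k\}$, and choose $X_n$ to make the parity odd.
- With probability $1-\eta$, draw it uniformly from $\{|y|\ge k+2\}$, and choose $X_n$ to make the parity even.

An *$\eta$-switched xor* is this system, or any system obtained from it by permuting the variables and flipping some of them.

Let $\delta_n^*(\eta)$ and $\beta_n^*(\eta)$ be the minima of $\delta$ and $\beta$ over all systems of $n$ bits with parity error $\eta$. Our main result is the following.

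**Theorem 1.**

(A) *There is an absolute constant $c>0$ such that every system of $n\ge3$ bits satisfies*

$$2\delta\ \ge\ \beta\ \ge\ c\,\min\Big\{\eta,\ \frac{U(\eta)}{\sqrt n}\Big\}.$$

(B) *If $\eta_n\in(0,1/2]$ and $\ln(1/\eta_n)=o(n)$, then as $n\to\infty$*

$$\delta_n^*(\eta_n)=(4+o(1))\frac{U(\eta_n)}{\sqrt n},\qquad \beta_n^*(\eta_n)=(2+o(1))\frac{U(\eta_n)}{\sqrt n}.$$

*The $\eta_n$-switched xors attain both asymptotic values.*

(C) *Fix $\eta\in(0,1/2]$. Consider a sequence of systems of $n\to\infty$ bits whose parity errors tend to $\eta$ and for which $\sqrt n\,\delta\to4U(\eta)$. Then their distance to the set of $\eta$-switched xors tends to zero.*

*Proof.* See Appendix C for (A) and (B), and Appendix D for (C). ∎

The proof divides the cube into a region of odd parity, a region of even parity, and a rarely visited wall between them. Isoperimetry bounds the size of the wall from below, and Lemma 1 converts that size into a deficit.

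### B. Partitions of the cube

Let $(A,A',W)$ be a partition of $\{0,1\}^m$, with empty parts allowed. Let $e(A,A')$ be $2^{-m}$ times the number of pairs in $A\times A'$ that differ in exactly one position. Since $W$ need not separate $A$ from $A'$, we measure the interface by

$$\Gamma_\kappa=\mu(W)+\kappa\,e(A,A').$$

**Lemma 2.** *For every dimension $m\ge0$, all $0<\kappa\le1$ and all $L\ge0$, every such partition satisfies*

$$\Gamma_\kappa\ \ge\ \frac{2\,[\,U(\mu(A))-\varphi(L)\,]}{(1+\kappa L)\sqrt{m+4\kappa^{-2}}}.$$

*Proof.* See Appendix A. ∎

### C. From distributions to partitions

Flipping one variable changes neither deficit, so we may assume that odd parity has probability $\eta$. For an index $i$ and a set $A\subseteq\{0,1\}^m$, let $p_{i,A}$ be the distribution under which $\boldsymbol X_{-i}$ is uniform and the parity is odd exactly when $\boldsymbol X_{-i}\in A$.

**Lemma 3.** *Let $\frac1{8m}\le\kappa\le\frac18$ and $\lambda=\ell(4\kappa)$, so that $\frac17\le\lambda\le1$. For every binary system in which odd parity has probability $\eta$, there are an index $i$ and a partition $(A,A',W)$ of $\{0,1\}^m$ with the following properties:*

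(A) $\beta\ge\lambda\Gamma_\kappa$.

(B) *If $\delta\le1/16$, then* $\delta\ge2\lambda\left(1-\frac1m\right)\Gamma_\kappa-K\delta^{5/4}$.

(C) $|\mu(A)-\eta|\le K(\beta+\sqrt{\beta\eta})$, *and the system is within distance $K(\beta+\sqrt\beta)$ of $p_{i,A}$.*

*Proof.* See Appendix B. ∎

The factor $2$ in (B) comes from the two terms of Lemma 1(B). The wall makes $\boldsymbol X_{-j}$ differ from the uniform distribution, and it also makes $\boldsymbol X_{-j}$ differ from the product of its own marginals.

## IV. Understanding near-extreme values of Ω

### A. A threshold for the xor

Let $d_\oplus$ be the distance from a binary system to the nearer of the two xors.

**Corollary 1.** *Every system of $n\ge3$ bits satisfies $d_\oplus\le K\sqrt n\,\delta+\sqrt\delta$. Moreover, with $t_*=\sqrt{8/\pi}$ and any fixed $t>0$,*

$$\lim_{n\to\infty}\ \max\Big\{d_\oplus:\ \delta\le\frac t{\sqrt n}\Big\}=
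\begin{cases}\Phi\big(-\sqrt{2\ln(t_*/t)}\big)&\text{if }t\le t_*,\\[2pt] 1/2&\text{if }t\ge t_*,\end{cases}$$

*where the maximum is over all systems of $n$ bits.*

*Proof.* Clearly $d_\oplus\ge\eta$. Resetting $X_n$ to enforce the more likely parity changes the system with probability $\eta$. By Eq. (1), the resulting system is within $\sqrt{\beta/2}\le\sqrt\delta$ of an xor. Hence

$$\eta\le d_\oplus\le\eta+\sqrt\delta .$$

The first claim now follows from Theorem 1(A) and Eq. (2).

If $\delta\le t/\sqrt n$, then $d_\oplus=\eta+o(1)$. By Theorem 1(B), every limit point $\eta_\infty$ of the parity errors satisfies $4U(\eta_\infty)\le t$. Conversely, if $\eta>0$ and $4U(\eta)<t$, then the $\eta$-switched xor has $\delta\le t/\sqrt n$ for large $n$. The limit is therefore the largest $\eta\le1/2$ with $4U(\eta)\le t$. Since $4\varphi(0)=t_*$, this is the stated value. ∎

Taking $\delta=0$ recovers the characterisation of the xor in Ref. [1]. The threshold $t_*/\sqrt n$ is about $2.30/\sqrt n$ bits.

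### B. Synergy and error-detecting codes

Beyond the threshold, a small deficit still determines the structure of the system, and it does so for every alphabet. Call a non-empty set of configurations an *error-detecting code* if any two of its members differ in at least two positions. Such a code has at most $q^m$ members. Those with exactly $q^m$ members are the Latin hypercubes.

**Proposition 1.** *Let $q\ge2$ and $n\ge3$. If $\delta<1/13$, there is an error-detecting code $\mathcal M$ with $|\mathcal M|\ge(1-13\delta)q^m$ whose uniform distribution is within distance $\sqrt\delta+5\delta$ of the system. Conversely, the uniform distribution on any error-detecting code $\mathcal M$ has $\delta\le2\ln(q^m/|\mathcal M|)$.*

*Proof.* Write $p$ for the distribution of the system and for its marginals. Let

$$\mathcal M=\{x:\ p(x)>\tfrac12p(x_{-j})\text{ for all }j\}.$$

Two members of $\mathcal M$ cannot differ only in position $j$, as their probabilities would sum to more than $p(x_{-j})$.

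Averaging Lemma 1(A) over $i$ gives $\sum_jR_j\le\frac nm\beta\le3\delta$. Markov's inequality, applied to each $-\ln p(X_j|\boldsymbol X_{-j})$, then yields

$$\gamma:=\mathbb P(\boldsymbol X^n\notin\mathcal M)\le3\delta/\ln2 .$$

Let $N$ be the set of strings that are not of the form $x_{-n}$ with $x\in\mathcal M$. By Eq. (1),

$$1-q^{-m}|\mathcal M|=\mu(N)\le(\sqrt\gamma+\sqrt{2\delta})^2\le13\delta .$$

Since $1/|\mathcal M|\ge q^{-m}$, the distance to the uniform distribution on $\mathcal M$ is at most

$$\gamma+\sum_{x\in\mathcal M}\big(p(x_{-n})-q^{-m}\big)_+\le5\delta+\sqrt\delta ,$$

again by Eq. (1).

For the converse, all $R_j$ vanish, so $\beta=\ln(q^m/|\mathcal M|)$ and Lemma 1(C) applies. ∎

In particular, the exact minimisers of $\Omega$ are the uniform distributions on Latin hypercubes. They include the sums modulo $q$ of Ref. [1, Corollary 2].

### C. Stability of the copy

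A *copy* is a system of the form $(\sigma_1(Z),\dots,\sigma_n(Z))$, where $Z$ is uniform and each $\sigma_j$ permutes the alphabet. No shrinking window appears at this extreme.

**Proposition 2.** *For each $q\ge2$ there are positive constants $\varepsilon_q,c_q,K_q$ with the following property. Let $n\ge3$ and $0<\varepsilon\le\varepsilon_q$. Among the systems with $\Omega\ge(n-2)\ln q-\varepsilon$, the largest distance to the set of copies lies between $c_q$ and $K_q$ times*

$$\frac{\varepsilon}{\ln(1/\varepsilon)}+\sqrt{\frac\varepsilon n}.$$

*Proof.* See Appendix E. ∎

## V. Relationship with other extremal results

### A. Isoperimetry on the cube

For uniform distributions on binary error-detecting codes, minimising $\beta$ amounts to finding the largest independent set of the cube with a given proportion of odd vertices. That problem is governed by the parity version of Harper's theorem [12], due to Körner and Wei [13] and to Bezrukov [14]. Barber [15] used it to find the largest balanced independent sets, and the support in Example 1 is one of them. The geometry of the switched xor comes from this literature.

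Theorem 1 shows that arbitrary distributions do no better to leading order. This requires further argument for two reasons. A distribution may put weight on adjacent configurations, and it may lower $\Omega$ through the marginal entropies by biasing its variables.

Inequalities that combine $\mu(W)$ with $e(A,A')$ were proposed by Kahn and Park [16]. Their conjecture for bisections, in which $\kappa$ has order $m^{-1/2}$, was proved by Durcik, Ivanisvili, Roos and Xie [17]. Lemma 2 is a tool of this type, designed for $\kappa\sqrt m\to\infty$. Its proof combines the usual induction on coordinates with Bobkov's inequality.

Stability for Harper's theorem itself was studied by Keevash and Long [18] and by Przykucki and Roberts [19]. Our proof of Theorem 1(C) uses instead the principle that nearly maximal first-level Fourier weight identifies a half-space, as in Matulef et al. [20].

### B. Extremes of information measures

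The case $\delta=0$ of Proposition 1 is an instance of the known link between quasigroups and entropic representations of matroids; see Matúš [21]. The exact maximisers of the total correlation, which underlie Proposition 2, were described by Ay and Knauf [22]. The contribution of these two propositions is the quantitative control of near-extremal systems. Likewise, the statements about $\beta$ in Theorem 1 are a quantitative form of the binary result of Abdallah and Plumbley [6].

## VI. Conclusion

For binary systems with $\ln(1/\eta)=o(n)$, we found the exact asymptotic cost in O-information of a parity error $\eta$. For fixed $\eta$ we also identified the optimal systems. A value of $\Omega$ within a small constant of its maximum certifies an approximate copy at every system size. A value within a small constant of its minimum certifies an approximate error-detecting code, which in a large system may be far from both xors.

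Two questions remain open. For exponentially small $\eta$ we have only the lower bound of Theorem 1(A). For $q\ge3$ we do not determine how small $\delta$ must be, in terms of $n$, to force closeness to an exact Latin hypercube.

## Appendix A: Proof of Lemma 2

Let $J=(U-\varphi(L))_+$. Where $J>0$ one has $|U'|=|\Phi^{-1}|<L$, so $J$ is $L$-Lipschitz. Since $U\le J+\varphi(L)$, for every real $d$

$$\sqrt{U(a)^2+d^2/4}\le\sqrt{J(a)^2+d^2/4}+\varphi(L).$$

Hence $J$ also satisfies Eq. (4). Put

$$\rho=\frac1{1+\kappa L},\qquad c_m=\frac{2\rho}{\sqrt{m+4\kappa^{-2}}} .$$

Then $c_m\le\kappa\rho$, $\ 1-c_mL\ge\rho$, and $c_m^{-2}=c_{m-1}^{-2}+1/(4\rho^2)$. We prove $\Gamma_\kappa\ge c_mJ(\mu(A))$ by induction on $m$. The case $m=0$ holds because $J(0)=J(1)=0$.

For $m\ge1$, split the cube along its last coordinate. For $j\in\{0,1\}$, let $a_j$ and $w_j$ be the densities of $A$ and $W$ in face $j$, and let $\Gamma^{(j)}$ be the value of $\Gamma_\kappa$ in that face. Label the faces so that $d=a_1-a_0\ge0$. Write

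$$c=c_{m-1},\qquad J_j=J(a_j),\qquad \xi=(d-cJ_0)_+ .$$

At least a fraction $(d-w_0)_+$ of the $2^{m-1}$ edges between the faces join $A$ to $A'$. Since $w_0\le\Gamma^{(0)}$,

$$2\Gamma_\kappa\ge\Gamma^{(0)}+\kappa\big(d-\Gamma^{(0)}\big)_++\Gamma^{(1)}\ge cJ_0+\kappa\xi+cJ_1 . \tag{A1}$$

The second inequality uses the induction hypothesis and the fact that $x\mapsto x+\kappa(d-x)_+$ is non-decreasing.

Next, $d\le cJ_0+\xi\le cJ_1+cLd+\xi$. Therefore $\rho d\le cJ_j+\xi$ for both values of $j$. The triangle inequality in the plane gives

$$\sqrt{J_j^2+\frac{d^2}4}\le J_j\sqrt{1+\frac{c^2}{4\rho^2}}+\frac\xi{2\rho}=\frac c{c_m}J_j+\frac\xi{2\rho}.$$

Applying Eq. (4) to $J$ and using $c_m/\rho\le\kappa$, we obtain

$$2c_mJ(\mu(A))\le cJ_0+cJ_1+\kappa\xi .$$

Comparison with Eq. (A1) completes the induction. ∎

## Appendix B: Proof of Lemma 3

**The partition.** For an index $j$ and $y\in\{0,1\}^m$, there is one odd and one even configuration $x$ with $x_{-j}=y$. Let $u_j(y)$ and $v_j(y)$ be $2^m$ times their respective probabilities. Then $s_j=u_j+v_j$ and $\mathbb Eu_j=\eta$. Since $h(t)\ge\min(t,1-t)$,

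$$R_j=\mathbb E\big[s_j\,h(u_j/s_j)\big]\ge\mathbb E\min(u_j,v_j), \tag{B1}$$

where terms with $s_j=0$ are read as zero.

Call a configuration *heavy* if its probability exceeds $2\kappa\,2^{-m}$. Define

$$W_j=\{\max(u_j,v_j)\le2\kappa\},\qquad F_j=\{\min(u_j,v_j)>2\kappa\}.$$

On $W_j$ we have $s_j\le4\kappa$, and $\ell$ decreases on $[0,1]$. Together with Eq. (B1), this gives

$$D_j\ge\lambda\mu(W_j),\qquad R_j\ge2\kappa\mu(F_j). \tag{B2}$$

For every $j$, the number of heavy configurations is $2^m\big(1-\mu(W_j)+\mu(F_j)\big)$. So a single index $i$ minimises both $\mu(W_j)$ and $\mu(F_j)$. Set

$$A=\{u_i>2\kappa\},\qquad A'=\{v_i>2\kappa\}\setminus A,\qquad W=W_i .$$

**Part (A).** Suppose that $y\in A$ and $y'\in A'$ differ only in the variable $j\ne i$. The odd completion of $y$ and the even completion of $y'$ are both heavy. They agree in the variable $i$, because flipping the variable $j$ already reverses the parity. They thus determine an element of $F_j$, from which $(y,y')$ can be recovered. Hence $e(A,A')\le\sum_{j\ne i}\mu(F_j)$. By Lemma 1(A) and Eq. (B2),

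$$\beta\ge\lambda\mu(W)+2\kappa\,e(A,A')\ge\lambda\Gamma_\kappa . \tag{B3}$$

**Part (B).** Fix $j$, and let $\pi$ be the product of the marginals of $\boldsymbol X_{-j}$. We first show that $\pi(W_j)$ is not much smaller than $\mu(W_j)$. Let $r_l$ be the mean of $(-1)^{X_l}$, and put

$$\sigma^2=\sum_{l\ne j}r_l^2,\qquad Z(y)=\sum_{l\ne j}r_l(-1)^{y_l}.$$

Pinsker's inequality and subadditivity of entropy give

$$\sigma^2\le2\sum_{l\ne j}\big(\ln2-H(X_l)\big)\le2D_j\le4\delta\le\tfrac14 .$$

As $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$2^m\pi(y)=\prod_{l\ne j}\big(1+r_l(-1)^{y_l}\big)\ge e^{Z(y)-\sigma^2}\ge1+Z(y)-\sigma^2 .$$

We have $\mathbb EZ^4\le3\sigma^4$, and $\mu(W_j)\le14\delta$ by Eq. (B2). Hölder's inequality therefore yields

$$\mu(W_j)-\pi(W_j)\le3^{1/4}\sigma\,\mu(W_j)^{3/4}+\sigma^2\mu(W_j)\le K\delta^{5/4}.$$

Now $C(\boldsymbol X_{-j})=\sum_y\pi(y)\,\ell\big(2^{-m}s_j(y)/\pi(y)\big)$. Discard the terms with $y\notin W_j$, and bound the others by the tangent line $\ell(s)\ge1-4\kappa+s\ln(4\kappa)$. Since $\mathbb P(\boldsymbol X_{-j}\in W_j)\le4\kappa\mu(W_j)$ and $\ln(4\kappa)<0$,

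$$C(\boldsymbol X_{-j})\ge(1-4\kappa)\pi(W_j)+4\kappa\ln(4\kappa)\,\mu(W_j)\ge\lambda\mu(W_j)-K\delta^{5/4}.$$

This holds for every $j$, and $\mu(W_j)\ge\mu(W)$. Lemma 1(B) and Eq. (B3) now give

$$\delta\ge\Big(1-\frac1m\Big)\big(\lambda\mu(W)+2\kappa e(A,A')\big)+\lambda\mu(W)-K\delta^{5/4},$$

which implies (B).

**Part (C).** Let $T=\{u_i>v_i\}$. Then $T\triangle A\subseteq W\cup F_i$. Here $\mu(W)\le7\beta$, and by the choice of $i$,

$$\mu(F_i)\le\frac1m\sum_{j\ne i}\mu(F_j)\le\frac\beta{2\kappa m}\le4\beta .$$

Thus $\mu(T\triangle A)\le11\beta$.

Put $P=\mathbb E[s_i1_T]$. Since $|u_i-s_i1_T|=\min(u_i,v_i)$, Eq. (B1) gives $|P-\eta|\le\beta$. Equation (1) gives $|\mu(T)-P|\le\beta+2\sqrt{\beta P}$. These three estimates prove the bound on $|\mu(A)-\eta|$.

Finally, the distance from the system to $p_{i,T}$ is

$$\tfrac12\mathbb E\big(|u_i-1_T|+|v_i-1_{T^c}|\big)\le\tfrac12\mathbb E|s_i-1|+\mathbb E\min(u_i,v_i)\le\sqrt{\beta/2}+\beta ,$$

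and the distance from $p_{i,T}$ to $p_{i,A}$ is $\mu(T\triangle A)$. ∎

## Appendix C: Proof of Theorem 1, parts (A) and (B)

**Part (A).** The first inequality is in Lemma 1. For the second, assume $\eta>0$ and apply Lemma 3 with $\kappa=1/(8\sqrt m)$. There is an absolute constant $c'>0$ such that $\beta\le c'\eta$ implies $|\mu(A)-\eta|\le\eta/4$. If $\beta>c'\eta$ there is nothing to prove.

Otherwise $A$ is non-empty, so $2^{-m}\le\mu(A)\le2\eta$ and hence $\eta\ge2^{-n}$. Define $L\ge0$ by $\varphi(L)=U(\eta)/2$. By Eq. (2), $L^2\le2\ln(1/\eta)\le2n\ln2$, so $\kappa L\le1$. By Eq. (3), $U(\mu(A))\ge\frac34U(\eta)$. Lemmas 2 and 3 give

$$\beta\ge\frac{\Gamma_\kappa}7\ge\frac{U(\eta)}{28\sqrt{257\,m}} .$$

**Part (B), lower bounds.** Write $\eta=\eta_n$. Define $L\ge0$ and $\kappa$ by

$$\varphi(L)=U(\eta)/n,\qquad\kappa=(mL^2)^{-1/4}. \tag{C1}$$

By Eq. (2) and $U\le\varphi(0)$, we have $2\ln n\le L^2\le2\ln(n/\eta)=o(n)$. Consequently

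$$\kappa\to0,\qquad\kappa L\to0,\qquad\kappa^2m\to\infty . \tag{C2}$$

So Lemma 3 applies for large $n$, with $\lambda\to1$.

If $\beta>8U(\eta)/\sqrt n$, both lower bounds follow from $\delta\ge\beta/2$. We may therefore assume $\beta\le8U(\eta)/\sqrt n$. Then $\delta\le2\beta\to0$, and $\beta=o(\eta)$ by Eq. (2). Lemma 3(C) and Eq. (3) give $U(\mu(A))\ge(1-o(1))U(\eta)$. By Lemma 2,

$$\Gamma_\kappa\ge(2-o(1))\,U(\eta)/\sqrt n .$$

Parts (A) and (B) of Lemma 3 now give the lower bounds for $\beta$ and $\delta$, respectively.

**Part (B), upper bounds.** Let $k$ be as in Definition 2, and put $b_j=2^{-m}\binom mj$ and $z=(m-2k)/\sqrt m\ge0$. Hoeffding's inequality gives $\eta\le e^{-z^2/2}$. Hence $z\le\sqrt{2\ln(1/\eta)}=o(\sqrt m)$, and $b_{k+1}/b_k=(m-k)/(k+1)\to1$. We claim that

$$b_k\le(2+o(1))\,U(\eta)/\sqrt n . \tag{C3}$$

By passing to subsequences, it suffices to treat bounded $z$ and $z\to\infty$.

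If $z$ is bounded, the de Moivre–Laplace theorem gives $b_k=(2+o(1))\varphi(z)/\sqrt m$ and $\eta=\Phi(-z)+o(1)$. These imply Eq. (C3).

If $z\to\infty$, fix $M>0$. Uniformly for $1\le j\le M\sqrt m/z$,

$$\frac{b_{k-j}}{b_k}\ge\Big(\frac{k-j}{m-k+j}\Big)^j=\exp\Big(-(2+o(1))\frac{jz}{\sqrt m}\Big).$$

Summing over these $j$ and using the minimality of $k$,

$$\eta>\sum_{j\ge1}b_{k-j}\ge\big(1-e^{-2M}-o(1)\big)\frac{\sqrt m}{2z}\,b_k .$$

As $M$ is arbitrary, $b_k\le(2+o(1))\,\eta\sqrt{2\ln(1/\eta)/m}$. In this case $\eta\to0$, so the upper bound in Eq. (2) is asymptotically exact. This proves Eq. (C3).

The support of the switched xor is an error-detecting code, so $\beta=m\ln2-H(\boldsymbol X^n)$. Put $a=\mu\{|y|\le k\}$ and $a'=1-a-b_{k+1}$. Using $x\ln(x/y)\le(x-y)+(x-y)^2/y$,

$$\beta=\eta\ln\frac\eta a+(1-\eta)\ln\frac{1-\eta}{a'}\le b_{k+1}+\frac{(a-\eta)^2}a+\frac{(1-\eta-a')^2}{a'} .$$

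Here $0\le a-\eta\le b_k$, and $b_k=o(\eta)$ by Eqs. (2) and (C3). Also $0\le1-\eta-a'\le b_k+b_{k+1}$, so $a'\ge\frac12-o(1)$. The last two terms are therefore $o(b_k)$. Thus $\beta\le(2+o(1))U(\eta)/\sqrt n$, and the bound $\delta\le2\beta$ completes the proof. ∎

## Appendix D: Proof of Theorem 1, part (C)

Choose $L$ and $\kappa$ as in Eq. (C1), using the parity error of each system, and take the partition of Lemma 3. The hypothesis on $\delta$, Lemma 3 and Eq. (C2) give

$$\mu(A)\to\eta,\qquad\mu(W)\le\Gamma_\kappa\le(2+o(1))\frac{U(\eta)}{\sqrt m},\qquad e(A,A')\le\frac{\Gamma_\kappa}\kappa\to0 . \tag{D1}$$

We show that $A$ is close to a Hamming ball.

Let $f=1_A+\frac121_W$ and $a=\mathbb Ef$, so that $a\to\eta$. Put $\chi_j(y)=(-1)^{y_j}$, $\hat f_j=\mathbb E[f\chi_j]$ and $V=\sum_j\hat f_j^2\le1$. Let $e_j$ be the contribution to $e(A,A')$ of the edges in direction $j$. Across an edge, $f$ changes by $1$ if the edge joins $A$ to $A'$. Otherwise it changes by at most half the number of endpoints in $W$. Hence

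$$|\hat f_j|\le\tfrac12\mu(W)+e_j , \tag{D2}$$

and in particular $\max_j|\hat f_j|\to0$.

**Step 1: $\liminf V\ge U(\eta)^2$.** Fix $\theta\in(0,1)$. Let $S$ be a random set that contains each coordinate independently with probability $\theta$, and let $f_S=\mathbb E[f|y_S]$. In this step, averages are taken over $S$ as well as $y$.

Apply Lemma 2 in each subcube obtained by fixing $y_S$. For given $S$, the values of $\Gamma_\kappa$ in these subcubes average to at most $\Gamma_\kappa$. By concavity of the square root,

$$\mathbb E\,U\big(\mathbb E[1_A|y_S]\big)\le\varphi(L)+\tfrac12(1+\kappa L)\,\Gamma_\kappa\sqrt{(1-\theta)m+4\kappa^{-2}} .$$

Replacing $1_A$ by $f$ changes the left side by $o(1)$, because $\mu(W)\to0$ and $U$ is uniformly continuous. Equations (C2) and (D1) then yield

$$\mathbb E\,U(f_S)\le\sqrt{1-\theta}\;U(\eta)+o(1)\le\Big(1-\frac\theta2\Big)U(\eta)+o(1). \tag{D3}$$

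For a bound in the other direction, write $f_S-a=G+G'$. Here $G=\sum_{j\in S}\hat f_j\chi_j$, and $G'$ collects the Fourier terms of $f$ of degree at least two that involve only coordinates in $S$. Parseval's identity gives

$$\mathbb E\,G'^2\le\theta^2,\qquad\mathbb E(f_S-a)^2\le\theta V+\theta^2 .$$

Moreover,

$$\mathbb E\,G^4\le3\,\mathbb E\Big(\sum_{j\in S}\hat f_j^2\Big)^2\le3\theta^2+3\max_j\hat f_j^2=3\theta^2+o(1).$$

Since $|f_S-a|\le1$, considering which of $|G|$ and $|G'|$ is larger shows that $|f_S-a|^3\le8|G|^3+4G'^2$. Therefore $\mathbb E|f_S-a|^3\le K\theta^{3/2}+o(1)$.

The function $U$ is smooth near $\eta$ and bounded on $[0,1]$. So there is a constant $K_\eta$ such that, for all $a$ near $\eta$ and all $b\in[0,1]$,

$$U(b)\ge U(a)+U'(a)(b-a)-\frac{(b-a)^2}{2U(a)}-K_\eta|b-a|^3 .$$

Setting $b=f_S$ and averaging gives

$$\mathbb E\,U(f_S)\ge U(\eta)-\frac{\theta V}{2U(\eta)}-K'_\eta\theta^{3/2}-o(1),$$

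where $K'_\eta$ depends only on $\eta$. Compare this with Eq. (D3), divide by $\theta$, let $n\to\infty$, and then let $\theta\to0$. This proves Step 1.

**Step 2: $A$ is close to a ball.** By Eq. (D2),

$$V\le\tfrac12\mu(W)\sum_j|\hat f_j|+e(A,A').$$

Step 1 and Eq. (D1) thus imply $m^{-1/2}\sum_j|\hat f_j|\ge U(\eta)-o(1)$.

Choose signs $\epsilon_j\in\{\pm1\}$ with $\epsilon_j\hat f_j=|\hat f_j|$. Put $Z=m^{-1/2}\sum_j\epsilon_j\chi_j$ and $z=-\Phi^{-1}(\eta)$. Then $\mathbb E[fZ]\ge U(\eta)-o(1)$. The central limit theorem, together with $\mathbb EZ^2=1$, gives $\mathbb E(Z-z)_+\to U(\eta)-z\eta$. Since $0\le f\le1$,

$$\mathbb E\big[\,|1_{Z>z}-f|\,|Z-z|\,\big]=\mathbb E(Z-z)_+-\mathbb E[fZ]+za\le o(1).$$

For every $\zeta>0$ it follows that $\mathbb E|1_{Z>z}-f|\le\mu\{|Z-z|\le\zeta\}+o(1)$. Letting $n\to\infty$ and then $\zeta\to0$ shows that $\mu\big(A\triangle\{Z>z\}\big)\to0$.

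The set $Q=\{Z>z\}$ is a Hamming ball whose measure tends to $\eta$. By Lemma 3(C), the system is within distance $o(1)$ of $p_{i,Q}$. Permute the variables so that $i=n$, and flip variables so that $Q$ is centred at the origin. Flip $X_n$ too if this is needed to preserve the parity.

Now $Q$ and the ball $\{|y|\le k\}$ of Definition 2 are nested, and both have measure $\eta+o(1)$. The omitted layer $\{|y|=k+1\}$ has measure $o(1)$. Hence $p_{n,Q}$ is within distance $o(1)$ of the $\eta$-switched xor. ∎

## Appendix E: Proof of Proposition 2

**Upper bound.** The chain rule gives $\sum_{j\ne i}R_j\le H(\boldsymbol X_{-i}|X_i)$, so $B\ge I(X_i;\boldsymbol X_{-i})$ for every $i$. This yields the known inequality

$$C=\sum_{i=2}^nI(X_i;X_1,\dots,X_{i-1})\le mB .$$

Hence $\Omega\le(1-\frac1m)C$, and the hypothesis implies $m\ln q-C\le2\varepsilon$. With $d_j=\ln q-H(X_j)$, this says that for every $i$

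$$\sum_{j\ne i}d_j+H(\boldsymbol X^n|X_i)\le2\varepsilon .$$

Choose $i$ to minimise $d_i$. By Pinsker's inequality, $X_i$ is within $\sqrt{\varepsilon/m}$ of uniform, and every $X_j$ is within $\sqrt\varepsilon$ of uniform. For small $\varepsilon_q$, each symbol of each variable therefore has probability at least $1/(2q)$. It follows that $H(\boldsymbol X^n|X_i=s)\le4q\varepsilon$ for every symbol $s$.

Let $x^{(s)}$ be a most likely configuration given $X_i=s$, and let $1-\gamma_s$ be its conditional probability. Both $-\ln(1-\gamma_s)$ and $h(\gamma_s)$ are at most $H(\boldsymbol X^n|X_i=s)$. The first bound gives $\gamma_s\le4q\varepsilon$. The second then gives

$$\gamma_s\le\gamma:=\frac{4q\varepsilon}{\ln(1/(4q\varepsilon))}.$$

Thus $\boldsymbol X^n=x^{(X_i)}$ except with probability at most $\gamma$. For small $\varepsilon_q$ we have $\gamma<1/(2q)$, so no map $s\mapsto x_j^{(s)}$ can miss a symbol. Each of these maps is therefore a permutation, and $x^{(Z)}$ with $Z$ uniform is a copy. Its distance to the system is at most $\gamma+\sqrt{\varepsilon/m}$.

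**Lower bound.** Start from the copy $X_1=\dots=X_n$, and let $0<\tau\le1/(2q)$. Consider two perturbations.

- Independently with probability $\tau$, add $1$ modulo $q$ to $X_n$. Then $\Omega=(n-2)\ln q-h(\tau)$.
- Keep the variables equal, and move mass $\tau$ from one symbol to another. Then $\Omega=(n-2)H(X_1)\ge(n-2)(\ln q-2q\tau^2)$.

Both systems are at distance $\tau$ from the original copy. No other copy is closer, since distinct copies are at distance at least $1/q$ from each other. Taking $h(\tau)=\varepsilon$ in the first system and $\tau=\sqrt{\varepsilon/(2qn)}$ in the second proves the lower bound. ∎
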